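# A lower bound for time-invariant play in the Bernoulli two-armed bandit with a two-point prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the success probabilities of two Bernoulli arms are either $(a,b)$ or $(c,d)$, where all four numbers lie in $(0,1)$, both arms are informative, and each arm is the better one under one alternative. With $n$ trials left, optimal play is governed by a threshold $\alpha_n$, and Kelley determined when this threshold does not depend on $n$. It is shown that in all other cases it is not even eventually constant, so no finite lookahead is optimal for all priors and horizons. When the arms have different Chernoff informations, the least worst-case loss with lookahead $k$ has exact order $r^kk^{-3/2}$, where $-\log r$ is the smaller information. On a nonempty open set of parameters, $\alpha_n$ crosses its limit infinitely often.

*Key words and phrases.* Two-armed bandit, two-point prior, myopic strategy, lookahead, Wiener–Hopf factorization, Chernoff information.

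## 1. Introduction

Suppose $N$ trials are to be divided sequentially between two Bernoulli experiments, $\mathscr E_1$ and $\mathscr E_2$, so as to maximize the expected number of successes. The success probabilities are $(c,d)$ with probability $\xi$ and $(a,b)$ otherwise. Except in the closing remark, it is assumed that

$$0<a,b,c,d<1,\qquad b>a,\quad c>d,\qquad a\ne c,\quad b\ne d. \tag{1.1}$$

Kelley [8] proved that, with $n$ trials left, $\mathscr E_1$ is optimal exactly when the current $\xi$ is at least a constant $\alpha_n$. Building on Feldman [5], he showed that the $\alpha_n$ are all equal, so that the myopic strategy is optimal, if and only if

$$a+b=c+d=1\qquad\text{or}\qquad(c,d)=(b,a). \tag{1.2}$$

He observed that the optimal strategy is then time invariant. One might hope to enlarge (1.2) by allowing special play in the last few trials. This paper shows that nothing is gained, and measures the shortfall.

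Write $\bar x=1-x$, and put

$$\phi_1(s)=a^{1-s}c^s+\bar a^{1-s}\bar c^{\,s},\qquad \phi_2(s)=b^{1-s}d^s+\bar b^{1-s}\bar d^{\,s},$$

$$r_i=\min_s\phi_i(s),\qquad r=\max\{r_1,r_2\}<1 .$$

Thus $-\log r_i$ is the Chernoff information of $\mathscr E_i$. A strategy has *lookahead $k$* if it uses the number $n$ of remaining trials only through $\min\{n,k\}$. It may use the prior, the whole past, and randomization. Let $\ell_k$ be the infimum, over such strategies, of the supremum over $N$ and $\xi$ of the expected loss relative to optimal play. There are three main results.

- Unless (1.2) holds, $\alpha_n$ is not eventually constant, and $\ell_k>0$ for every $k$ (Theorem 4.4).
- If $r_1\neq r_2$, then $\ell_k$ lies between two positive multiples of $r^kk^{-3/2}$ (Theorem 4.4). If $r_1=r_2$ and (1.2) fails, the upper bound remains true, but the lower bound proved here is the weaker $\limsup\ell_k^{1/k}\ge r^2$.
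- On a nonempty open set of parameters, $\alpha_n<\lim_m\alpha_m<\alpha_{n+1}$ for infinitely many $n$ (Theorem 5.1). By contrast, the thresholds are monotone when one arm is known [2].

The closest earlier work is that of Keener [7], who solved the infinite-horizon problem and expressed its threshold through ladder variables and Spitzer series. The limit in Theorem 3.1 is his threshold, and I take from him the idea of using fluctuation theory. Presman and Sonin [12] give a general treatment of bandits with finitely many hypotheses. The more recent papers [3] and [10] concern symmetric models. I know of no earlier determination of the rate or manner in which the finite-horizon thresholds converge.

Several tools are borrowed. Wiener–Hopf factors of two different walks are combined as in Kemperman's oscillating random walk [9]. Weighted convolution algebras are used as in [4], and lattice factors are written as products over roots as in [1]. Galois groups are applied to a different inverse problem for random walks by Larsen [11]. The difficulty here is that the boundary between the two walks moves with $n$ and is itself unknown.

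## 2. The model and an identity for the relative advantage

Let $D_n(\xi)$ be the advantage of starting with $\mathscr E_1$ rather than $\mathscr E_2$ when $n$ trials remain and later play is optimal. Set

$$x=\log\frac{(c-d)\xi}{(b-a)\bar\xi},\qquad f_n(x)=\frac{D_n(\xi)}{(b-a)\bar\xi},$$

and let $t_n$ be the value of $x$ at $\xi=\alpha_n$. Under $(a,b)$, the increments of $x$ produced by the two experiments have laws

$$F=a\,\delta_{\log(c/a)}+\bar a\,\delta_{\log(\bar c/\bar a)},\qquad G=b\,\delta_{\log(d/b)}+\bar b\,\delta_{\log(\bar d/\bar b)} .$$

Their moment generating functions are $\phi_1$ and $\phi_2$. Products of measures denote convolutions, and $\mu f(x)=\int f(x+y)\,\mu(dy)$. With $f^+=\max\{f,0\}$ and $f^-=\min\{f,0\}$, recursion (2.10) of [8] becomes

$$f_1(x)=e^x-1,\qquad f_{n+1}=Ff_n^++Gf_n^- . \tag{2.1}$$

The letter $C$ denotes positive constants depending only on $a,b,c,d$.

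**Lemma 2.1.** *(i) Each $f_n$ is continuous, strictly increasing, and piecewise affine in $e^x$ with finitely many pieces. Also $e^{-x}f_n(x)$ is nondecreasing.*

*(ii) The $f_n$ converge locally uniformly. On each compact interval their right derivatives are uniformly bounded and have uniformly bounded variation.*

*(iii) $T=\sup_n|t_n|$ is finite.*

**Proof.** Let $R_n$ be the Bayes regret for $n$ trials, divided by $(b-a)\bar\xi$. Then $R_0=0$ and

$$R_{n+1}=\min\{1+FR_n,\ e^x+GR_n\},\qquad f_{n+1}=f_1+(G-F)R_n .$$

Put $\beta=\max_i\phi_i(\frac12)<1$. By induction, $R_n$ is concave in $e^x$ and

$$0\le R_n\le R_{n+1}\le e^{x/2}/(1-\beta).$$

This gives (ii) and (iii). Part (i) follows from (2.1) by induction. For strictness, note that $F$ has a positive atom and $G$ a negative one. Hence $Ff_n^+$ increases strictly on $[t_n,\infty)$, and $Gf_n^-$ does so on $(-\infty,t_n]$. □

Write the atoms of $F$ as $-\theta_1h_1$ and $\bar\theta_1h_1$, with $h_1>0$ and $0<\theta_1<1$. Let $\sigma_1\in(0,1)$ minimize $\phi_1$. Define $\theta_2,h_2,\sigma_2$ from $G$ in the same way. The law $r_1^{-1}e^{\sigma_1y}F(dy)$ has mean zero, so it gives mass $\theta_1$ to its positive atom. Therefore

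$$F^n\{x\}=r_1^ne^{-\sigma_1x}\binom nl\theta_1^l\bar\theta_1^{\,n-l}\qquad\text{at }x=h_1(l-n\theta_1), \tag{2.2}$$

and likewise for $G$. Define

$$\|\mu\|=\int\min\{1,e^y\}\,|\mu|(dy).$$

By (2.2), $\|F^n\|\le Cr_1^nn^{-1/2}$ and $\|G^n\|\le Cr_2^nn^{-1/2}$. This norm is submultiplicative on measures carried by $(-\infty,0]$, and also on measures carried by $[0,\infty)$.

Let $F^n_<,F^n_\le,F^n_>,F^n_\ge$ be the restrictions of $F^n$ to $y<0$, $y\le0$, $y>0$, $y\ge0$, and similarly for $G^n$. Introduce the power series

$$M=\sum_{j\ge0}M_jz^j=\exp\sum_{n\ge1}\frac{z^n}n(G^n_<-F^n_\le),\qquad W=\sum_{j\ge0}W_jz^j=\exp\sum_{n\ge1}\frac{z^n}n(F^n_>-G^n_\ge).$$

Each $M_j$ has finite support in $(-\infty,0]$, and each $W_j$ has finite support in $[0,\infty)$. Put $m_j=\int e^yM_j(dy)$ and $w_j=W_j(\mathbb R)$, with generating functions $m(z)$ and $w(z)$. Finally, put

$$U=\sum_{n\ge1}z^nf_n^+,\qquad V=\sum_{n\ge1}z^nf_n^- .$$

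**Theorem 2.1.** *For every $x$, as formal power series,*

$$MU(x)+WV(x)=\frac z{1-z}\bigl(e^xm(z)-w(z)\bigr). \tag{2.3}$$

**Proof.** By (2.1), $(1-zF)U+(1-zG)V=zf_1$. Apply

$$\nu=\exp\sum_{n\geq 1}\frac{z^n}n(F^n_>+G^n_<)$$

to both sides. One has $\nu(1-zF)=M$ and $\nu(1-zG)=W$. These relations also give $\int e^y\nu(dy)=m(z)/(1-z)$ and $\nu(\mathbb R)=w(z)/(1-z)$, which evaluate $\nu f_1$. □

Two facts about $M$ and $W$ will be needed. First, the weights $\gamma_n=r^n(n+1)^{-3/2}$ satisfy

$$\sum_{j=0}^n\gamma_j\gamma_{n-j}\le C\gamma_n,\qquad \sum_{K<j<n-K}\gamma_j\gamma_{n-j}\le CK^{-1/2}\gamma_n. \tag{2.4}$$

So the series on either half-line whose coefficients have norm $O(\gamma_n)$ form a Banach algebra. The exponents defining $M$ and $W$ belong to these algebras, whence

$$\|M_j\|+\|W_j\|\le C\gamma_j. \tag{2.5}$$

Second, the Baxter–Spitzer identity ([6], Section XVIII.3) states that

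$$\exp\Bigl(-\sum\frac{z^n}nF^n_\le\Bigr)=1-\chi_1(z),\qquad \exp\Bigl(-\sum\frac{z^n}nG^n_\ge\Bigr)=1-\chi_2(z).$$

Here the coefficient of $z^j$ in $\chi_1$ is the nonnegative measure $P(S_1,\dots,S_{j-1}>0,\ S_j\le0,\ S_j\in\cdot\,)$ for the walk $S$ with step law $F$. The series $\chi_2$ is defined from $G$ with the inequalities reversed. Integrating the first identity against $e^y$ and the second against $1$ gives

$$\|\chi_1(z)\|<1,\qquad\|\chi_2(z)\|<1\qquad(0<z\le1/r). \tag{2.6}$$

For $j\ge1$, the numbers $p_j=-M_j\{0\}$ and $q_j=-W_j\{0\}$ are the masses at zero of the coefficients of $\chi_1$ and $\chi_2$. Thus

$$p_j,q_j\ge0,\qquad\sum p_jr^{-j}<1,\qquad\sum q_jr^{-j}<1. \tag{2.7}$$

## 3. Convergence of the thresholds

**Theorem 3.1.** *The sequence $t_n$ converges to*

$$t=\sum_{n\ge1}\frac{\|F^n\|-\|G^n\|}n .$$

*On a fixed neighborhood of $t$, $C^{-1}\le f_n'\le C$ for all large $n$. Both $\varepsilon_n=f_n(t)$ and $t_n-t$ are $O(\gamma_n)$.*

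**Proof.** For the moment let $t$ be any limit point of $t_n$. By Lemma 2.1, $\varepsilon_n=f_n(t)\to0$, and

$$0\le f_k^+(t+y)\le e^y\varepsilon_k^+\quad(y\le0),\qquad \varepsilon_k^-\le f_k^-(t+y)\le0\quad(y\ge0). \tag{3.1}$$

So $B_{j,k}=(M_jf_k^++W_jf_k^-)(t)$ satisfies $|B_{j,k}|\le C\gamma_j|\varepsilon_k|$. The coefficient of $z^n$ in (2.3) reads

$$\sum_{j=0}^{n-1}B_{j,n-j}=\sum_{j=0}^{n-1}(e^tm_j-w_j).$$

The left side tends to zero. Hence $e^tm(1)=w(1)$, which is the stated formula for $t$. This proves convergence.

Next, take right derivatives in (2.1), discard the second term, and iterate. The result is

$$f_n'(x)\ge e^xP(x+S_j\ge t_{n-j}\text{ for }1\le j<n),$$

where $S$ now has step law $e^yF(dy)$, and so has positive drift. Let $y_0$ be its positive step, and fix $K$ with $t-y_0/2+Ky_0\ge T$. With positive probability the first $K$ steps are upward and the walk never afterward falls below $S_K$. For $|x-t|\le y_0/2$ and large $n$, this implies the displayed event. That gives the lower bound on $f_n'$, and Lemma 2.1 gives the upper bound.

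It remains to bound $\varepsilon_n$. Since $e^tm(1)=w(1)$,

$$\varepsilon_n=-\sum_{j=1}^{n-1}B_{j,n-j}+\sum_{j\ge n}(w_j-e^tm_j). \tag{3.2}$$

The supports of $M_j$ and $W_j$ are finite and $t_k\to t$. So, for fixed $j\ge1$ and all large $k$, only the masses at zero contribute:

$$-B_{j,k}=p_j\varepsilon_k^++q_j\varepsilon_k^- . \tag{3.3}$$

Let $\eta<1$ be the larger of the two sums in (2.7). Split the first sum in (3.2) into $j\le K$, $K<j<n-K$ and $j\ge n-K$. In the first range use (3.3), whose two terms have opposite signs. In the second use (2.4). The third range and the last sum in (3.2) are $O(\gamma_n)$ for fixed $K$. Thus

$$\frac{|\varepsilon_n|}{\gamma_n}\le\bigl(\eta+CK^{-1/2}+o(1)\bigr)\max_{k<n}\frac{|\varepsilon_k|}{\gamma_k}+C_K .$$

Taking $K$ large shows that $\varepsilon_n=O(\gamma_n)$. The bounds on $f_n'$ make $|t_n-t|$ comparable to $|\varepsilon_n|$. □

Let $\alpha_\infty$ be the value of $\xi$ corresponding to $t$, and put $\Delta_k=\sup_{n\ge k}|t_n-t|$.

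**Theorem 3.2.** *The strategy that uses threshold $\alpha_{\min\{n,k\}}$ when $n$ trials remain loses at most $C\Delta_k$, for all $k$, $N$ and $\xi$. Conversely, $\ell_k\ge C^{-1}\Delta_k$ for all large $k$.*

**Proof.** By telescoping the optimality equation, the loss of a strategy is the expected sum of $|D_n|$, evaluated at the current posterior, over the trials at which it chooses a nonoptimal experiment.

The stated strategy errs only when $n>k$ and $x$ lies between $t_k$ and $t_n$. By Lemma 2.1, such an error costs at most $C\Delta_k(\xi\bar\xi)^{1/2}$. Each trial multiplies the expectation of $(\xi\bar\xi)^{1/2}$ by at most $\beta$. Summing over trials gives the first assertion.

For the second, choose $n,n'\ge k$ with $|t_n-t_{n'}|\ge\Delta_k/2$, and start from the midpoint $x$ of these two thresholds. By Theorem 3.1, $D_n$ and $D_{n'}$ have opposite signs there and absolute values at least $C^{-1}\Delta_k$. A strategy with lookahead $k$ makes its first choice with the same distribution for both horizons. For one of them it therefore errs with probability at least $\frac12$. □

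## 4. Conditions for eventual time invariance

A lower bound cannot be read off from (3.2), because the earlier errors contribute at the same order as the last sum and could cancel it. They will now be absorbed into one function whose sign is known.

For $|z|\le1/r$, $z\ne1$, set

$$u(x)=\frac z{z-1}e^{t+x}+U(t+x)\quad(x\le0),\qquad v(x)=\frac z{z-1}-V(t+x)\quad(x\ge0).$$

These series converge absolutely by (3.1) and Theorem 3.1. At the point $t$, identity (2.3) says that

$$Mu(0)=Wv(0). \tag{4.1}$$

So a continuous function of $x$ is defined by

$$J(z,x)=Mu(x)\quad(x\le0),\qquad J(z,x)=Wv(x)\quad(x\ge0).$$

**Lemma 4.1.** *If $1<z\le1/r$, then $J(z,x)>0$ for every $x$.*

**Proof.** By Lemma 2.1, $v$ is positive and nonincreasing, and $e^{-x}u(x)$ is positive and nondecreasing. Hence, by (2.6),

$$(1-\chi_1)u\ge(1-\|\chi_1\|)u>0,\qquad(1-\chi_2)v\ge(1-\|\chi_2\|)v>0 .$$

One obtains $Mu$ and $Wv$ by applying to these functions the positive measures $\exp\sum z^nG^n_</n$ and $\exp\sum z^nF^n_>/n$, respectively. □

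On $1<|z|\le1/r$, expand $J(z,x)=\sum_{j\in\mathbb Z}J_j(x)z^j$. With $i\ge0$ and $k\ge1$ in the sums,

$$J_j(x)=\begin{cases}e^{t+x}\sum_{i\ge j}m_i+\sum_{i+k=j}M_if_k^+(t+x),&x\le0,\\[3pt] \sum_{i\ge j}w_i-\sum_{i+k=j}W_if_k^-(t+x),&x\ge0.\end{cases} \tag{4.2}$$

Let $\kappa_j=\sup_x|J_j(x)|/\min\{1,e^x\}$. Then $\kappa_j\le C\gamma_j$ for $j\ge0$, and $\kappa_j\le C$ for $j<0$. In particular $\sum r^{-j}\kappa_j<\infty$.

For $i=1,2$, put $g_i=0$ if $r_i<r$. If $r_i=r$, put

$$g_i(\omega)=(2\pi\theta_i\bar\theta_i)^{-1/2}\sum_{j,l\in\mathbb Z}r^{-j}\Bigl[e^{-\sigma_ix}J_j(x)\Bigr]_{x=h_i(l+j\theta_i-\omega)} . \tag{4.3}$$

This function is continuous and has period one. Its integral over a period is a positive multiple of $\int e^{-\sigma_ix}J(1/r,x)\,dx$. If $\theta_i$ is rational with denominator $Q$, its average over the multiples of $1/Q$ is a positive multiple of the sum of the same integrand over $x\in(h_i/Q)\mathbb Z$. By Lemma 4.1,

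$$\int_0^1g_i(\omega)\,d\omega>0\quad\text{and}\quad\lim_{L\to\infty}\frac1L\sum_{n=1}^Lg_i(n\theta_i)>0\qquad\text{whenever }r_i=r. \tag{4.4}$$

**Theorem 4.1.** *The normalized errors $\tilde\varepsilon_n=\varepsilon_n/\gamma_n$ satisfy*

$$\tilde\varepsilon_n-\sum_{j=1}^{n-1}r^{-j}\bigl(p_j\tilde\varepsilon_{n-j}^{\,+}+q_j\tilde\varepsilon_{n-j}^{\,-}\bigr)=g_1(n\theta_1)-g_2(n\theta_2)+o(1). \tag{4.5}$$

**Proof.** Apply $z\,\partial/\partial z$ to (4.1) in $1<|z|<1/r$. This multiplies $M$ by $\sum z^n(G^n_<-F^n_\le)$ and $W$ by $\sum z^n(F^n_>-G^n_\ge)$. Therefore

$$\sum_{j,k}kB_{j,k}z^{j+k}=\sum_{n\ge1}z^n\int J(z,x)\,(F^n-G^n)(dx)+\frac{z\,(e^tm(z)-w(z))}{(z-1)^2}.$$

Comparing Laurent coefficients and using (2.5) gives

$$\sum_{j=0}^{n-1}(n-j)B_{j,n-j}=\sum_{-\infty<j<n}\int J_j\,d(F^{n-j}-G^{n-j})+O(\gamma_n).$$

Divide by $n\gamma_n$. On the left, evaluate the terms $1\le j\le K$ by (3.3). The terms $K<j<n-K$ contribute $O(K^{-1/2})$, and the terms $j\geq n-K$ contribute $o(1)$. Since $K$ is arbitrary, the result is the left side of (4.5), up to $o(1)$.

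On the right, the terms $n/2<j<n$ contribute $O(n^{-1/2})$ in all. Each term with $j\le n/2$ is at most $Cr^{-j}\kappa_j$ in absolute value, and these bounds are summable. So it suffices to treat each fixed $j$. By Stirling's formula, $n^{1/2}\binom nl\theta^l\bar\theta^{\,n-l}$ is bounded, and it tends to $(2\pi\theta\bar\theta)^{-1/2}$ uniformly for bounded $l-n\theta$. Substitution in (2.2) produces the terms of (4.3) with index $j$. □

**Theorem 4.2.** *If $r_1\ne r_2$, there is an integer $L$ such that, for every large $k$, some $n\in[k,k+L]$ has $|t_n-t|\ge C^{-1}\gamma_n$.*

**Proof.** Only one of the $g_i$ is nonzero. By (4.4) there is an $\eta>0$ such that $g_i(n\theta_i)>\eta$ for some $n$. A rotation of the circle returns to each open set that it visits with bounded gaps, so such $n$ occur with bounded gaps.

Since $\tilde\varepsilon_n$ is bounded, there is a $K$ for which the terms $j>K$ in (4.5) total less than $\eta/4$ in absolute value. For each large $n$ as above, (2.7) and (4.5) then give $3\max_{0\le j\le K}|\tilde\varepsilon_{n-j}|\ge\eta/2$. Finally, $|t_n-t|$ is comparable to $|\varepsilon_n|$. □

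When $r_1=r_2$, the contributions of the two arms may cancel, as they do under (1.2). It will be shown that no other case has fast convergence.

**Lemma 4.2.** *Suppose $r_1=r_2$. If $\theta_2\in\{\theta_1,\bar\theta_1\}$ or $\sigma_2\in\{\sigma_1,\bar\sigma_1\}$, then (1.2) holds.*

**Proof.** If $\theta_1=\theta_2=\theta$, then $\phi_i(s)=r\psi((s-\sigma_i)h_i)$, where $\psi(y)=\theta e^{\bar\theta y}+\bar\theta e^{-\theta y}$. For each $i$, the two roots of $\psi=1/r$ are $-\sigma_ih_i$ and $\bar\sigma_ih_i$. Hence $\phi_1=\phi_2$.

If $\sigma_1=\sigma_2$, then $\phi_1-\phi_2$ vanishes at $0$, at $1$, and doubly at $\sigma_1$. A nonzero combination of four real exponentials has at most three real zeros, counted with multiplicity. So again $\phi_1=\phi_2$.

In both cases $F=G$, so $(b,d)$ is $(a,c)$ or $(\bar a,\bar c)$. Interchanging $b$ and $d$ replaces $\theta_2,\sigma_2$ by $\bar\theta_2,\bar\sigma_2$. In the remaining cases, therefore, $(d,b)$ is $(a,c)$ or $(\bar a,\bar c)$. The first and last of these four possibilities contradict (1.1), and the other two are (1.2). □

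**Lemma 4.3.** *Suppose $r_1=r_2$ and $t_n-t=O(\tau^n)$ for some $0<\tau<r^2$. Then each $g_i$ is absolutely continuous, and*

$$\Bigl(\frac d{d\omega}-\sigma_ih_i\Bigr)\Bigl(\frac d{d\omega}+\bar\sigma_ih_i\Bigr)g_i=0\quad\text{almost everywhere}, \tag{4.6}$$

*where $g_i''$ means the approximate derivative of $g_i'$.*

**Proof.** Recall that a convergent series of functions with summable variations can be differentiated termwise almost everywhere. Its sum is absolutely continuous if its terms are.

Consider $g_1$; the proof for $g_2$ is the same. By (3.1), (4.2) and the monotonicity in Lemma 2.1, the variation of $e^{-\sigma_1x}J_j(x)$ is $O(\gamma_j)$ for $j\ge0$ and $O(1)$ for $j<0$. So $g_1$ is absolutely continuous and can be differentiated once termwise.

Now insert (4.2) into (4.3) and perform the sum over $l$. Each resulting term satisfies (4.6) except at finitely many points of the circle, because each part of (4.2) is piecewise affine in $e^x$. The terms coming from $\sum m_i$ and $\sum w_i$ have derivatives with summable variations.

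The term indexed by $(i,k)$ in (4.2) vanishes unless $|x|\le|t_k-t|$. Its contribution to $g_1$ is thus supported on an arc of length $O(\tau^k)$. It involves only atoms of $M_i$ and $W_i$ in $[-2T,2T]$. By Lemma 2.1(ii) and (2.5), its piecewise derivative has supremum and variation at most $Cr^{-k}(i+1)^{-3/2}$.

Choose $\Lambda$ with $r^{-2}<\Lambda<\tau^{-1}$, and set aside the terms with $k>K$ and $i<\Lambda^k$. Their supports have total measure $O(\sum_{k>K}(\Lambda\tau)^k)$. The derivatives of all other terms have summable variations, since $\sum r^{-k}\Lambda^{-k/2}<\infty$. The sum of those other terms therefore satisfies (4.6) almost everywhere. Off the supports set aside, this sum and its derivative agree almost everywhere with $g_1$ and $g_1'$. The Lebesgue density theorem gives (4.6) for $g_1$ at almost every such point. Let $K\to\infty$. □

**Theorem 4.3.** *If $r_1=r_2$ and $t_n-t=O(\tau^n)$ for some $0<\tau<r^2$, then (1.2) holds.*

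**Proof.** *Case 1: at least one $\theta_i$ is irrational.* By (4.5), $g_1(n\theta_1)-g_2(n\theta_2)\to0$. The limit points of $(n\theta_1,n\theta_2)$ modulo one form an infinite closed subgroup of the torus, and such a subgroup contains a circle. So there are integers $(k_1,k_2)\ne(0,0)$ with

$$g_1(k_1\omega)=g_2(k_2\omega)\qquad\text{for all }\omega .$$

Neither $g_i$ is constant, since (4.6) would make that constant zero, contrary to (4.4). Hence $k_1k_2\neq0$ and the common function $g$ is not constant.

By Lemma 4.3, $g$ satisfies almost everywhere two monic second-order equations, with characteristic roots $\{k_i\sigma_ih_i,\,-k_i\bar\sigma_ih_i\}$ for $i=1,2$. If the equations differed, subtraction would give a nontrivial homogeneous equation of order at most one with real constant coefficients. Such an equation has no nonconstant, periodic, absolutely continuous solution. So the two pairs of roots coincide. Their ratios give $\sigma_2\in\{\sigma_1,\bar\sigma_1\}$, and Lemma 4.2 applies.

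*Case 2: $\theta_i=P_i/Q_i$ in lowest terms.* Suppose (1.2) fails, so that $\theta_2\notin\{\theta_1,\bar\theta_1\}$. The substitution $(a,b,c,d)\mapsto(d,c,b,a)$ changes $t_n$ to $-t_n$ and $(\theta_1,\theta_2)$ to $(\bar\theta_2,\bar\theta_1)$. It may therefore be assumed that either $Q_1>Q_2$, or

$$Q_1=Q_2\ge5\quad\text{and}\quad P_1(Q_1-P_1)>P_2(Q_2-P_2). \tag{4.7}$$

Let $\zeta_i$ be the unit mass at $h_i/Q_i$. Then $F=\Phi_1(\zeta_1)$ and $G=\Phi_2(\zeta_2)$, where $\Phi_i(\zeta)$ is a positive combination of $\zeta^{-P_i}$ and $\zeta^{Q_i-P_i}$.

The equation $z\Phi_i(\lambda)=1$ has $Q_i$ roots. For $0<|z|<1/r$, none lies on the circle $|\lambda|=e^{\sigma_ih_i/Q_i}$, and the set $A_i$ of roots inside has $P_i$ elements. Put

$$\Pi_1=\prod_{\lambda\notin A_1}(1-\zeta_1/\lambda),\qquad\Pi_2=\prod_{\lambda\in A_2}(1-\lambda/\zeta_2),$$

where the products run over roots of the first and second equation, respectively. For small $z$, factor $1-z\Phi_i$, take logarithms, and separate positive from negative powers. This gives $\nu=1/(\Pi_1\Pi_2)$, so

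$$M=\frac{1-z\Phi_1(\zeta_1)}{\Pi_1\Pi_2},\qquad W=\frac{1-z\Phi_2(\zeta_2)}{\Pi_1\Pi_2}. \tag{4.8}$$

Here $M$ is expanded in nonpositive powers of $\zeta_1,\zeta_2$, and $W$ in nonnegative powers.

Next consider the monodromy of the roots. The zeros of $\Phi_i'$ are simple, and they equal $e^{\sigma_ih_i/Q_i}$ times the $Q_i$th roots of unity. Their critical values are distinct, because $P_i$ and $Q_i$ are coprime. So each of the $Q_i$ points with $(rz)^{Q_i}=1$ is a branch point whose local monodromy is a transposition. The only other branch point on the sphere is $z=0$, where the cycles have lengths $P_i$ and $Q_i-P_i$. The monodromy group of each equation is thus transitive and generated by transpositions, so it is the full symmetric group.

Let $\Gamma$ consist of the permutations of the first set of roots induced by loops that fix every root of the second equation. It is a normal subgroup of that symmetric group. If $Q_1>Q_2$, some branch point belongs to the first equation only, so $\Gamma$ contains a transposition and is the whole group. Under (4.7), going $P_2(Q_2-P_2)$ times around zero gives a nontrivial element of $\Gamma$, so $\Gamma$ contains the alternating group. In either case, continuation can carry $A_1$ to any set of $P_1$ roots while fixing $A_2$.

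At $x=t$, the left side of (2.3) involves only finitely many coefficients of the expansions (4.8), since $|t_n|\le T$. The values of $U$ and $V$ that occur are analytic in $|z|<1/\tau$ by (3.1), and this disk contains all the branch points. On the right side, $m$ and $w$ are the rational expressions (4.8) evaluated at $\zeta_i=e^{h_i/Q_i}$ and at $\zeta_i=1$, respectively. So the identity continues along paths in the disk that avoid $z=1$ and the branch points. It therefore remains true when $A_1$ is replaced by any other set of $P_1$ roots.

Fix a real $z\in(1,1/r)$. The first equation has positive roots $\lambda_-\in A_1$ and $\lambda_+\notin A_1$, with $1<\lambda_-<\lambda_+<e^{h_1/Q_1}$. Exchanging them multiplies both expressions in (4.8) by $(1-\zeta_1/\lambda_+)/(1-\zeta_1/\lambda_-)$. With $\eta=1-\lambda_-/\lambda_+$, the expansions of this factor appropriate to $M$ and to $W$ are

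$$1-\eta\sum_{l\le0}(\zeta_1/\lambda_-)^l\qquad\text{and}\qquad1+\eta\sum_{l\ge1}(\zeta_1/\lambda_-)^l .$$

Both converge in $\|\cdot\|$. Hence the continued identity is (4.1) with these factors applied to $Mu$ and $Wv$. Subtracting its two sides gives

$$\sum_{l\in\mathbb Z}\lambda_-^{-l}\,J(z,lh_1/Q_1)=0,$$

which contradicts Lemma 4.1. □

The next theorem collects the conclusions about lookahead.

**Theorem 4.4.** *Under (1.1), the following are equivalent.*

1. *Condition (1.2) holds.*
2. *$\ell_k=0$ for some $k$.*
3. *The sequence $\alpha_n$ is eventually constant.*
4. *$\limsup|\alpha_n-\alpha_\infty|^{1/n}<r^2$.*

*For all $k\ge1$, $\ell_k\le Cr^kk^{-3/2}$. If (1.2) fails, then $\limsup\ell_k^{1/k}\ge r^2$. If $r_1\ne r_2$, then*

$$C^{-1}r^kk^{-3/2}\le\ell_k\le Cr^kk^{-3/2}\qquad\text{for all }k\ge1 .$$

**Proof.** Kelley's theorem, quoted at (1.2), gives $1\Rightarrow2$. Since $\ell_k$ is nonincreasing, Theorem 3.2 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is trivial. As $|\alpha_n-\alpha_\infty|$ is comparable to $|t_n-t|$, Theorems 4.2 and 4.3 give $4\Rightarrow1$. The bounds on $\ell_k$ follow by combining Theorem 3.2 with Theorem 3.1, the equivalence just proved, and Theorem 4.2. Monotonicity extends the last lower bound to small $k$. □

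## 5. Thresholds that oscillate

When $r_1>r_2$, the right side of (4.5) is positive on average. It need not be positive for every $n$.

**Theorem 5.1.** *There is a nonempty open set of parameters satisfying (1.1) and $r_1>r_2$, at each point of which*

$$\alpha_n<\alpha_\infty<\alpha_{n+1}$$

*for an infinite set of $n$ with bounded gaps. For these $n$ and the prior $\xi=\alpha_\infty$, every optimal strategy for $n$ trials begins with $\mathscr E_1$, and every optimal strategy for $n+1$ trials begins with $\mathscr E_2$.*

**Proof.** Fix an irrational $\theta\in(0,1)$. For small $\eta>0$, let $O_\eta$ be the set of points of $(0,1)^4$ for which

$$a<\eta,\qquad\bar c<\eta,\qquad|\theta_1-\theta|<\eta,\qquad|\bar b/r_1-\tfrac12|<\eta,\qquad d<e^{-1/r_1},$$

and $\theta_1$ is not a fraction with denominator at most $h_1$. This set is open. To see that it is nonempty, take $a$ very small, choose $\bar c$ of order $a^{\theta/\bar\theta}$ so that $\theta_1=\theta$, and then choose $b$ and $d$. In the rest of the proof, limits and order symbols refer to $\eta\to0$, uniformly on $O_\eta$, unless $n\to\infty$ is indicated.

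*The factors $M$ and $W$.* One has $r_1\le\phi_1(\frac12)\to0$, so (1.1) holds for small $\eta$. From

$$\bar\theta_1h_1=\log(c/a),\qquad \sigma_1h_1=\log\frac{\theta_1\bar a}{\bar\theta_1a}$$

it follows that $h_1\to\infty$ and $\sigma_1\to\bar\theta$. Also

$$r_2\le\phi_2(\sqrt{r_1})\le d^{\sqrt{r_1}}+\bar b^{\,1-\sqrt{r_1}}=(\tfrac12+o(1))\,r_1 .$$

Thus $r=r_1$ and $g_2=0$.

By (2.2), $r^{-n}\|F^n\|=O(n^{-1/2})$ uniformly in $n$. For fixed $n$ this quantity tends to zero, since $n\theta_1$ stays away from the integers. Let $H=\bar b\,\delta_{\log(\bar d/\bar b)}$ be the part of $G$ on the positive axis. Then $G^n-H^n$ is a nonnegative measure of norm at most $\min\{nd,r_2^n\}$, and $d/r^n\to0$ for each $n$.

Give a series $\sum\mu_jz^j$ the norm $\sum r^{-j}\|\mu_j\|$. By dominated convergence, $\log M$ and $\log W-\log(1-zH)$ tend to zero in this norm. Put $s_1=\|M_1\|+\|W_1+H\|$, and $s_j=\|M_j\|+\|W_j\|$ for $j\ge2$. Exponentiating gives

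$$\sum_{j\ge1}r^{-j}s_j\to0. \tag{5.1}$$

In particular,

$$w(1)=1-(\tfrac12+o(1))\,r,\qquad\sum r^{-j}(p_j+q_j)\to0. \tag{5.2}$$

*The errors $\varepsilon_n$.* By (5.1), $\sum_{j\geq1}(\|M_j\|+\|W_j\|)\to0$. For fixed $x$, the coefficients of (2.3) and Lemma 2.1(i) then give

$$\sup_n|f_n(x)-f_1(x)|\le o(1)\bigl(1+e^x+\sup_n|f_n(x)|\bigr).$$

The suprema are finite, so the left side tends to zero. Hence $T\to0$. The atom of $H$ tends to $+\infty$, so $Hf_k^-(t+x)=0$ for all $k$ and all $x\ge0$. Now (3.2) yields

$$|\varepsilon_n|\le\sum_{j=1}^{n-1}s_j|\varepsilon_{n-j}|+\sum_{j\ge n}(|w_j|+e^t|m_j|).$$

For $n=1$ this gives $\varepsilon_1=O(r)$. Multiply by $r^{-n}$ and sum over $n\ge2$. The sum is finite by Theorem 3.1, so (5.1) implies

$$\sum_{n\ge2}r^{-n}|\varepsilon_n|\to0 .$$

*The function $g_1$.* These estimates and (4.2) show that $\sum_{j\ne0,1}r^{-j}\kappa_j\to0$ and $\kappa_1=O(r)$. Moreover,

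$$J_0(x)=w(1)\min\{1,e^x\},\qquad J_1(x)=w(1)-1\quad(x\ge1).$$

So $\sup|g_1|=O(1)$, and up to $o(1)$ only $j=0$ and $j=1$ contribute to (4.3).

Let $1\le x\le2$. At $\omega=-x/h_1$, all the arguments with $j\in\{0,1\}$ tend to $\pm\infty$, except the one with $(j,l)=(0,0)$. At $\omega=\theta_1-x/h_1$, the exception is $(j,l)=(1,0)$. Hence, uniformly for these $x$,

$$(2\pi\theta_1\bar\theta_1)^{1/2}\,g_1(-x/h_1)=e^{-\sigma_1x}+o(1),$$

$$(2\pi\theta_1\bar\theta_1)^{1/2}\,g_1(\theta_1-x/h_1)=-\tfrac12e^{-\sigma_1x}+o(1).$$

By (4.5) and (5.2), $\limsup_{n\to\infty}|\tilde\varepsilon_n|=O(1)$, and then

$$\limsup_{n\to\infty}|\tilde\varepsilon_n-g_1(n\theta_1)|=o(1).$$

Now fix $\eta$ sufficiently small, and fix a point of $O_\eta$. The last three displays show that $\varepsilon_n>0>\varepsilon_{n+1}$ for every large $n$ with $n\theta_1\in[-2/h_1,-1/h_1]$ modulo one. Such $n$ occur with bounded gaps, because $\theta_1$ is irrational or has denominator greater than $h_1$. Since $f_n$ is strictly increasing, $t_n<t<t_{n+1}$ for these $n$. □

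For every prior other than $\alpha_\infty$, the optimal first choice does settle down as the horizon grows, by Theorem 3.1.

Finally, the restriction to interior success probabilities cannot simply be dropped from Theorem 4.4. Take $(a,b,c,d)=(0,\frac12,\frac23,0)$, for which (1.2) fails. Writing $D_n(\xi)/\bar\xi=\psi_n(y)$ with $y=\xi/\bar\xi$, the recursion becomes

$$\psi_1(y)=\tfrac23y-\tfrac12,\qquad\psi_{n+1}(y)=\tfrac49y-\tfrac14+\psi_n^+(y/3)+\tfrac12\psi_n^-(2y).$$

If the root of $\psi_n$ lies in $[\frac3{16},\frac98]$, then the root of $\psi_{n+1}$ is $\frac9{16}$. Thus $\alpha_1=\frac37$ and $\alpha_n=\frac9{25}$ for all $n\ge2$. Here lookahead two is optimal, although the myopic strategy is not.
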